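# Markov Equivalence to Directed Acyclic Graphs with the Fewest Hidden and Selection Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: The independencies of any maximal ancestral graph arise from a directed acyclic graph by marginalising over hidden variables and conditioning on selection variables. We determine how many variables of each kind are needed. Neither kind can replace the other, and one graph attains both minima. The least number of hidden variables solves a labelling problem on a single, efficiently computable graph. The least number of selection variables is the phylogeny number of the lines left after simplicial elimination. For every fixed $\ell$, we decide in polynomial time whether $\ell$ hidden variables suffice, and construct a generating graph when they do. In contrast, deciding whether one selection variable suffices is NP-complete. We classify the complexity for all bounds on the two numbers.

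## 1 Introduction

**Introduction and motivation.** Sadeghi (2011) gave the name *representational Markov equivalence* to the problem of whether a graph of one type has the same independencies as some graph of another type. A central case is that of a maximal ancestral graph (MAG) and the class of directed acyclic graphs (DAGs).

When no equivalent DAG exists, the independencies can still be explained by a DAG with additional variables. Richardson and Spirtes (2002) use one hidden variable for each arc and one selection variable for each line. This can be very wasteful. One hidden variable may account for many arcs, even for arcs in different components of the bidirected part. Some arcs need no variable of their own, and others disappear in a Markov equivalent graph.

Bounding the numbers of hidden and selection variables gives a two-parameter hierarchy, which starts with DAGs and exhausts MAGs. The place of a MAG in this hierarchy measures how much unobserved structure its independencies force us to assume.

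**Some questions for hidden and selection variables.** We answer three questions.

1. **Trade-off:** Can variables of one kind be saved by allowing more of the other? They cannot. A MAG $H$ can be generated with at most $\ell$ hidden and $s$ selection variables exactly when $\ell\ge\lambda(H)$ and $s\ge\sigma(H)$, for two numbers $\lambda(H)$ and $\sigma(H)$ (Theorem 1).
2. **Characterisation:** Can these numbers be found without searching the Markov equivalence class? Theorem 1 expresses each through one graph computed from $H$ in polynomial time. For a single hidden variable this gives a condition on pairs of nodes (Corollary 1).
3. **Algorithms:** Can a smallest explanation be found efficiently? For every fixed $\ell$, the condition $\lambda(H)\le\ell$ is decidable in polynomial time, with no restriction on degrees (Theorem 2). For every fixed $s\ge1$, deciding $\sigma(H)\le s$ is NP-complete (Theorem 3).

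**Some earlier results on parsimonious representations.** The case $\ell=s=0$ was treated by Pearl and Wermuth (1994) for bidirected graphs and by Sadeghi (2011) for MAGs. Zhang and Spirtes (2005) and Drton and Richardson (2008) minimise the number of arcs or arrowheads in an equivalence class. We use the transformations of Zhang and Spirtes, and show how to carry hidden variables through them. Evans (2016) represents hidden variables by their sets of children.

The closest result on the number of hidden variables is that of Markham and Grosse-Wentrup (2020). They forbid arrows out of observed variables, and the minimum is then an edge clique cover number. Chobtham and Constantinou (2022) adopt minimality of the number of confounders as an assumption in a search over equivalent MAGs. We know of no earlier characterisation of this minimum for general MAGs, and of no polynomial algorithm for a fixed positive number of hidden variables.

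Phylogeny numbers were introduced, for a different purpose, by Roberts and Sheng (1998). Our hardness result for selection is a reduction from the recognition of moral graphs, shown NP-complete by Verma and Pearl (1993); see also Li, Korb and Allison (2019).

**Structure of the paper.** Section 2 contains definitions and the results on ancestral graphs that we quote. Section 3 introduces labellings, which describe hidden variables. Section 4 separates the lines from the rest of a MAG. Section 5 characterises the two minima, and Section 6 deals with their computation. Section 7 collects the results in a table.

## 2 Maximal ancestral graphs and their generators

**Basic definitions.** Graphs are finite and simple, and may contain lines $u-v$, arrows $u\to v$ and arcs $u\leftrightarrow v$. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{sp}(v)$ for its spouses, the nodes joined to it by arcs. Its *family* is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. We write $u<v$ if $u\ne v$ and there is a direction-preserving path from $u$ to $v$. The set $\mathrm{An}(W)$ consists of $W$ and all $u$ with $u<w$ for some $w\in W$.

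A *clique* is a set of pairwise adjacent nodes. A node is *simplicial* if its neighbours form a clique. The *moral graph* of a DAG is the undirected graph joining any two nodes that lie in a common family. We write $\mathrm{ecc}(U)$ for the least number of cliques covering the edges of a graph $U$.

**Definition of MAGs.** A graph is *ancestral* if it has no direction-preserving cycle, no arc $u\leftrightarrow v$ with $u<v$, and no arrowhead at an endpoint of a line. In such a graph, adjacent nodes with $u<v$ satisfy $u\to v$.

An inner node of a path is a *collider* if both its edges on the path have arrowheads at it. A *collider path* has only colliders as inner nodes. An ancestral graph is *maximal* if $a$ and $b$ are adjacent whenever a collider path between them lies in $\mathrm{An}(a,b)$. A MAG without lines is called a *directed MAG*.

For disjoint sets, $A\perp_m B\mid C$ means that no path between $A$ and $B$ has all its colliders in $\mathrm{An}(C)$ and all its other inner nodes outside $C$. Graphs with the same such statements are *Markov equivalent*.

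**Generators.** Let $H$ be a MAG on $V$. A *generator* of $H$ is a DAG $D$ on a disjoint union $V\cup L\cup S$ such that, for all disjoint $A,B,C\subseteq V$,
$$A\perp_m B\mid C\ \text{ in }H\quad\Longleftrightarrow\quad A\perp_m B\mid C\cup S\ \text{ in }D.$$
The nodes of $L$ are *hidden* and those of $S$ are *selection* nodes. Both may have parents and children. Let $\lambda(H)$ be the least $|L|$, and $\sigma(H)$ the least $|S|$, over all generators.

For $W\subseteq V$, let $D^m_W$ be the moral graph of the subgraph of $D$ induced by $\mathrm{An}_D(W\cup S)$. Define a graph $M(D)$ on $V$ as follows. Nodes $a,b$ are adjacent if $D^m_{\{a,b\}}$ has a path between them whose inner nodes are all hidden. The edge has an arrowhead at $a$ exactly when $a\notin\mathrm{An}_D(\{b\}\cup S)$.

**Proposition 1** (Richardson and Spirtes, 2002, Section 4). *The graph $M(D)$ is a MAG, and $D$ is a generator of it.*

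Thus $D$ generates $H$ if and only if $M(D)$ is Markov equivalent to $H$.

**Two results on Markov equivalence.** A path $\langle a,q_1,\dots,q_k,x,y\rangle$ with $k\ge1$ is *discriminating for $x$* if $a$ and $y$ are not adjacent and every $q_i$ is both a collider on the path and a parent of $y$.

**Proposition 2** (Spirtes and Richardson, 1997). *Two MAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders and, whenever a path is discriminating for $x$ in both, $x$ is a collider on it in both or in neither.*

Let $G'$ be a directed MAG with an arrow $x\to y$ such that:

- **(R1)** there is no other direction-preserving path from $x$ to $y$;
- **(R2)** $\mathrm{pa}(x)\subseteq\mathrm{pa}(y)$ and $\mathrm{sp}(x)\subseteq\mathrm{pa}(y)\cup\mathrm{sp}(y)$;
- **(R3)** no path $\langle\dots,x,y\rangle$ is discriminating for $x$.

If $G$ is $G'$ with this arrow replaced by an arc, we call the passage from $G$ to $G'$ a *reduction*. A directed MAG is *reduced* if each of its arcs occurs in every Markov equivalent directed MAG. An arrow $x\to y$ is *covered* if $\mathrm{pa}(y)=\mathrm{fa}(x)$ and $\mathrm{sp}(y)=\mathrm{sp}(x)$.

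**Proposition 3** (Zhang and Spirtes, 2005, Lemmas 1 and 2, Proposition 2, and Theorems 1 and 2 with their proofs). *Reductions and reversals of covered arrows take directed MAGs to Markov equivalent directed MAGs. Every directed MAG can be made reduced by a sequence of reductions. Any two Markov equivalent reduced graphs are connected by reversals of covered arrows.*

In particular, applying reductions until none is possible gives a reduced graph in polynomial time.

## 3 Labellings

### 3.1 Labellings and confounding graphs

**Definition of a labelling.** Let $\Lambda$ assign a set of labels to each node of a MAG $H$. Labels will stand for hidden parents. A *link* between $u$ and $v$ is a sequence of nodes of $\mathrm{An}(u,v)$, from $u$ to $v$, in which consecutive nodes share a label. We call $\Lambda$ a *labelling* if the following hold.

- **(L1)** Two distinct nodes that share a label are either spouses, or can be named $u,v$ so that $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$ and $\Lambda(u)\subseteq\Lambda(v)$.
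- **(L2)** The endpoints of every arc are linked.

Giving each arc its own label yields a labelling. Let $\kappa(H)$ be the least total number of labels in a labelling.

For example, take $x\to y$, $b\to a$, all four arcs between $\{x,y\}$ and $\{a,b\}$, and a further private parent for each of the four nodes. By (L1), no label can be common to the endpoints of two different arcs. Nevertheless three labels suffice, since $a$ and $y$ can be linked through $x$ and $b$.

**Lemma 1.** *Let $\Lambda$ satisfy (L1), and let $u\ne v$ be linked. If $u<v$, then $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$ and $\Lambda(u)\subseteq\Lambda(v)$. If neither $u<v$ nor $v<u$, then every shortest link is a path of arcs, and $u\leftrightarrow v$.*

*Proof.* No inner node of a shortest link is a parent of a node next to it, since by (L1) it could then be omitted. If $u<v$, the node preceding $v$ is an ancestor of $v$ sharing a label with it, and hence a parent of $v$. So that node is $u$, and (L1) applies.

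In the other case, neither endpoint has a child in $\mathrm{An}(u,v)$, so every step is an arc. By maximality $u$ and $v$ are adjacent, and their edge can only be an arc. ∎

Let $X$ denote the set of endpoints of arcs. Every node of $X$ has a label. By Lemma 1, removing all labels from the nodes outside $X$ leaves a labelling. We assume from now on that this has been done.

**Confounding graphs.** For an undirected graph $\Gamma$ on $X$, let $N[v]$ consist of $v$ and its neighbours in $\Gamma$. We call $\Gamma$ a *confounding graph* if it joins the endpoints of every arc, and each of its other edges corresponds to an arrow $u\to v$ with
$$\mathrm{fa}(u)\subseteq\mathrm{pa}(v)\quad\text{and}\quad N[u]\subseteq N[v].$$
It is *maximal* if no other confounding graph contains it. Nodes with $N[u]=N[v]$ are *twins*.

Let $\Gamma(\Lambda)$ join the linked pairs of $X$. A labelling is *saturated* if $\Gamma(\Lambda)$ is a maximal confounding graph and the nodes carrying any given label form a maximal clique of it. In a saturated labelling, $N[u]\subseteq N[v]$ implies $\Lambda(u)\subseteq\Lambda(v)$.

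The bound in the next lemma is an analogue of the twin bound for edge clique covers (Gramm et al., 2009).

**Lemma 2.** *Let $\Lambda$ be a labelling with $\ell$ labels. Then $\Gamma(\Lambda)$ is a confounding graph with at most $\ell\cdot\ell!$ twin classes. There is also a saturated labelling with at most $\ell$ labels.*

*Proof.* By Lemma 1, an edge of $\Gamma(\Lambda)$ that is not an arc is an arrow $u\to v$ with $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$ whose endpoints share a label. Any link ending at $u$ then extends to $v$, so $N[u]\subseteq N[v]$.

For $v\in X$, let $\pi(v)$ be the finest partition of the labels such that each $\Lambda(w)$, $w\in\mathrm{An}(v)$, lies within one part. Let $\beta(v)$ be the part containing $\Lambda(v)$. Nodes $u,v$ are linked exactly when $\beta(u)$ and $\beta(v)$ lie in the same part of the finest common coarsening of $\pi(u)$ and $\pi(v)$. So nodes with the same pair $(\pi,\beta)$ are twins. There are at most $\ell\cdot\ell!$ such pairs.

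Finally, extend $\Gamma(\Lambda)$ to a maximal confounding graph $\Gamma$. Extend the set of nodes carrying each label to a maximal clique of $\Gamma$, and call the result $\Lambda'$. If $N[u]\subseteq N[v]$, every maximal clique containing $u$ contains $v$. Hence $\Lambda'$ satisfies (L1), and it inherits (L2). The same observation shows that $\Gamma(\Lambda')\supseteq\Gamma$, so equality holds by maximality. ∎

The following property of maximal confounding graphs is used both for the characterisation and for the algorithm.

**Lemma 3.** *Let $\Gamma$ be a maximal confounding graph, $y\in X$ and $F\subseteq X$. Suppose that every $w\in F$ satisfies $\mathrm{fa}(w)\subseteq\mathrm{pa}(y)$ and $N[w]\subseteq F\cup N[y]$. Then $F\subseteq N[y]$.*

*Proof.* Let $Y$ consist of $y$ and its children in $N[y]$. Every $v\in Y$ has $\mathrm{pa}(y)\subseteq\mathrm{pa}(v)$ and $N[y]\subseteq N[v]$. Add to $\Gamma$ all edges between $F$ and $Y$, and write $N'$ for the new neighbourhoods. It suffices to show that the result is a confounding graph.

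For $w\in F$ and $v\in Y$ we have $\mathrm{fa}(w)\subseteq\mathrm{pa}(v)$ and
$$N'[w]=N[w]\cup Y\subseteq F\cup N[y]\subseteq N'[v].$$

Now let $u\to v$ be an edge of $\Gamma$. We need $N'[u]\subseteq N'[v]$, which is immediate if $u\notin F\cup Y$. If $u\in Y$, then $y<v$ and $y\in N[u]\subseteq N[v]$, so $v\in Y$ too. If $u\in F$, then $v\in F\cup N[y]$, and in either case $Y\subseteq N'[v]$. ∎

### 3.2 Labellings of Markov equivalent graphs

The number $\kappa$ is not invariant under Markov equivalence. It is $2$ for $a\leftrightarrow b\leftrightarrow c$ and $0$ for $a\to b\leftarrow c$. We show that every reduced graph minimises it.

**Lemma 4.** *If $G'$ is obtained from $G$ by a reduction, then $\kappa(G')\le\kappa(G)$.*

*Proof.* Let the reduction replace $x\leftrightarrow y$ by $x\to y$. Parents and spouses below refer to $G$. Let $Z$ consist of $x$ and the nodes reached from $x$ by paths of arcs whose nodes other than $x$ are parents of $y$. We claim that
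$$\mathrm{pa}(z)\subseteq\mathrm{pa}(y),\qquad \mathrm{sp}(z)\subseteq Z\cup\mathrm{sp}(y)\cup\{y\}\qquad(z\in Z).\tag{1}$$

For $z=x$ this follows from (R2). Let $z\ne x$, and let $p$ be a parent or spouse of $z$. If $p$ were not adjacent to $y$, the path $\langle p,z,\dots,x,y\rangle$ would contradict (R3). Since $z\to y$ and $G$ is ancestral, $p\to z$ now forces $p\to y$. Similarly, $p\leftrightarrow z$ forces $p\leftrightarrow y$ or $p\to y$, and in the latter case $p\in Z$. This proves (1).

Take a saturated labelling $\Lambda$ of $G$ with $\kappa(G)$ labels, and put
$$F=(Z\setminus\{x\})\cup\bigcup_{z\in Z}\bigl(N[z]\cap\mathrm{pa}(z)\bigr).$$
Every $w\in F$ has $\mathrm{fa}(w)\subseteq\mathrm{pa}(y)$, and $N[w]\subseteq N[z]$ for some $z\in Z$.

We show that $N[z]\subseteq F\cup N[y]$ for $z\in Z$, by induction on the length of the path from $x$ to $z$. Let $u\in N[z]$. If $u$ is $z$, a parent of $z$ or a spouse of $z$, use (1), the definition of $F$, and $x\in N[y]$. If $u$ is a child of $z$, then $N[z]\subseteq N[u]$. For $z=x$ this gives $u\in N[y]$. For $z\ne x$ it gives $u\in N[z']$, where $z'$ precedes $z$ on the path, and induction applies.

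Lemma 3 now gives $F\subseteq N[y]$. Hence $N[x]\subseteq N[y]$, and so $\Lambda(x)\subseteq\Lambda(y)$.

We check that $\Lambda$ is a labelling of $G'$. Condition (L2) persists because ancestor sets only grow. Condition (L1) holds for the pair $x,y$. The only parent set that changes is that of $y$, so it remains to show that $x\to v$ for each child $v$ of $y$ sharing a label with $y$. We have $x\in N[y]\subseteq N[v]$, so $x$ and $v$ are adjacent. Since $x\to y\to v$ in the ancestral graph $G'$, their edge is $x\to v$. ∎

**Lemma 5.** *If $G'$ is obtained from a directed MAG $G$ by reversing a covered arrow $x\to y$, then $\kappa(G')\le\kappa(G)$.*

*Proof.* Let $\Lambda$ be a labelling of $G$. Unprimed notation refers to $G$.

*Case 1: $\Lambda(x)\subseteq\Lambda(y)$.* Replace $\Lambda(x)$ by $\Lambda(y)$. Then (L1) holds in $G'$ for the pair $x,y$. If another node $v$ shares a label with $y$, there are three possibilities.

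- It is a spouse of $y$, and hence also of $x$.
- We have $\mathrm{fa}(v)\subseteq\mathrm{pa}(y)$ and $\Lambda(v)\subseteq\Lambda(y)$. Then $v\to x$, so $\mathrm{fa}(v)\subseteq\mathrm{pa}(x)$, which lies in the new parent sets of both $x$ and $y$.
- We have $\mathrm{fa}(y)\subseteq\mathrm{pa}(v)$ and $\Lambda(y)\subseteq\Lambda(v)$. The new families of both $x$ and $y$ lie in $\mathrm{fa}(y)$.

Thus (L1) holds. For every $v$ we have $\mathrm{An}(v)\setminus\{x\}\subseteq\mathrm{An}'(v)$, and $x\in\mathrm{An}(v)$ implies $y\in\mathrm{An}'(v)$. Replacing $x$ by $y$ wherever it is an inner node of a link therefore gives (L2).

*Case 2: $\Lambda(x)\not\subseteq\Lambda(y)$.* Then $x,y\in X$, and $A=\Lambda(x)$ and $B=\Lambda(y)$ are non-empty and disjoint. We construct another labelling of $G$, on the same labels, to which Case 1 applies.

Let $W=\{t:x<t\}$. No node of $W$ is a parent or spouse of $y$, because the arrow is covered. By (L1), each $\Lambda(t)$ with $t\in W$ therefore contains all or none of $A$, and all or none of $B$. If it contains either, then $\mathrm{fa}(x)\subseteq\mathrm{pa}(t)$.

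Call $t\in W$ *changed* if $\Lambda(t)$ contains exactly one of $A,B$, and at each changed node replace that set by the other. Afterwards $x$ and $y$ both have label set $A$. To verify (L1) and (L2) we need two facts.

(i) *Every $w\in\mathrm{sp}(x)=\mathrm{sp}(y)$ is a spouse of every changed node $t$.* In $\Gamma(\Lambda)$, the set $N[t]$ contains $N[x]$ or $N[y]$, and hence contains $w$. We cannot have $t\to w$, since $x<t$. If $w\to t$, then $x,y\in N[w]\subseteq N[t]$. Lemma 1 would then give $A\cup B\subseteq\Lambda(t)$, a contradiction.

(ii) *If $w\notin W\cup\mathrm{sp}(x)$ has a label in $A\cup B$, then $\mathrm{fa}(w)\subseteq\mathrm{fa}(x)$, and $\Lambda(w)$ is contained in $A$ or in $B$.* This is clear for $w=x$. Otherwise it follows from (L1) and $\mathrm{pa}(y)=\mathrm{fa}(x)$.

Within $W$, the exchange preserves both sharing and inclusion of label sets. So the only pairs affected consist of a changed node $t$ and a node $w\notin W$ with a label in $A\cup B$. If $w\in\mathrm{sp}(x)$, then (L1) holds by (i). Otherwise (ii) gives $\mathrm{fa}(w)\subseteq\mathrm{pa}(t)$, and $\Lambda(w)$ is contained in the new label set of $t$ whenever it meets it. This proves (L1).

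By Lemma 1, each arc had a link consisting of arcs whose endpoints shared a label. For (L2) it suffices to link those arcs again. The only ones affected are arcs $t\leftrightarrow w$ with $t$ changed and $w\in\mathrm{sp}(x)$. If $t$ now carries $A$, take a shortest old link from $x$ to $w$. If it now carries $B$, take one from $y$ to $w$. In both cases all nodes after the first lie in $\mathrm{An}(x,w)$, which is disjoint from $W$ and contained in $\mathrm{An}(t,w)$. Replacing the first node by $t$ gives the required link. ∎

**Proposition 4.** *If a reduced graph $G^*$ is Markov equivalent to a directed MAG $G$, then $\kappa(G^*)\le\kappa(G)$.*

*Proof.* By Proposition 3, $G^*$ is reached from $G$ by reductions followed by reversals of covered arrows. Apply Lemmas 4 and 5. ∎

## 4 The core and the directed part

**Definition of the core.** In the undirected graph formed by the lines of a MAG $H$, delete simplicial nodes one at a time until none is left. Let $K$ be the set of remaining nodes, and call $H[K]$ the *core*. It is the largest induced subgraph of the graph of lines that has no simplicial node, so it does not depend on the order of deletion. It is empty exactly when the lines form a chordal graph.

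Follow the same order in $H$, and when a node is due to be deleted, turn its remaining lines into arrows pointing to it. Then remove the lines of the core. We call the result a *directed part* $H^\circ$ of $H$. If $G$ is a directed MAG on $V$ with no arrowhead at $K$, we write $G^+$ for $G$ with the lines of the core added.

**Lemma 6.**

(a) *Markov equivalent MAGs have the same core.*

(b) *$H^\circ$ is a directed MAG with no arrowhead at $K$, and $\kappa(H^\circ)=\kappa(H)$.*

(c) *For $G$ as above, $G^+$ is a MAG. It is Markov equivalent to $H$ if and only if $G$ is Markov equivalent to $H^\circ$.*

*Proof.* (a) Let $M$ be equivalent to $H$, and suppose that some node of $K$ has an arrowhead in $M$. Choose such a node $v$ that is maximal for $<$ in $M$. It has no line and no child in $K$, so all its edges to $K$ have arrowheads at $v$. It has two non-adjacent neighbours in $K$, giving an unshielded collider that $H$ does not have. This contradiction shows that $M[K]=H[K]$, so the core of $M$ contains that of $H$. The claim follows by symmetry.

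(b) Consider orienting the lines at one simplicial node $v$. Its new parents have no arrowheads, and they are the only nodes that gain descendants. The only new colliders are $u\to v\leftarrow u'$ with $u,u'$ new parents. These are shielded, and cannot extend to a longer collider path or be the final triple of a discriminating path. So the graph remains a MAG and, by Proposition 2, remains equivalent to $H$.

Removing the core lines preserves maximality, because $\mathrm{An}(a,b)=\{a,b\}$ for $a,b\in K$. None of these operations changes the arcs, the parents of nodes of $X$, or the order $<$ on $X$. Hence $\kappa$ is unchanged.

(c) Adding the lines creates no ancestors and no colliders, so $G^+$ is a MAG. The unshielded colliders of $G$ are those of $G^+$ together with the triples $a\to v\leftarrow b$ for which $a-b$ is a core line. The latter are determined by the skeleton.

The graphs $G$ and $G^+$ also have the same discriminating paths. Indeed, in such a path $\langle a,q_1,\dots,q_k,x,y\rangle$ the nodes $q_i$ and $y$ lie outside $K$, so no relevant pair is joined by a line.

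By Proposition 2, $G$ is therefore equivalent to $H^\circ$ if and only if $G^+$ is equivalent to $(H^\circ)^+$. The latter graph is equivalent to $H$ by the proof of (b). ∎

**Phylogeny numbers.** A *phylogeny DAG* for an undirected graph $U$ is a DAG on the nodes of $U$ and some additional childless nodes, whose moral graph induces $U$ on the nodes of $U$. The *phylogeny number* $p(U)$ is the least number of additional nodes (Roberts and Sheng, 1998). Using one additional node for each clique of a cover shows that $p(U)\le\mathrm{ecc}(U)$.

## 5 Representational Markov equivalence

### 5.1 Maximal ancestral graphs

**Generating a DAG with hidden and selection variables.** We first give the construction, and then show that no generator does better.

**Algorithm 1** (Constructing a generator of a MAG $H$).

1. Compute the core $H[K]$ and a directed part $H^\circ$.
2. Apply reductions to $H^\circ$ until none is possible. Call the result $H^*$.
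3. Choose a labelling $\Lambda$ of $H^*$ with label set $L$, and a phylogeny DAG for the core with additional nodes $S$.
4. Output the graph $D$ on $V\cup L\cup S$ consisting of the arrows of $H^*$, the arrows of the phylogeny DAG, and an arrow $h\to v$ for each $h\in\Lambda(v)$.

**Lemma 7.** *Algorithm 1 outputs a generator of $H$.*

*Proof.* Reductions only remove arrowheads, so by Lemma 6 the graph $G=(H^*)^+$ is a MAG equivalent to $H$. We show that $M(D)=G$.

No arrow of $D$ enters $K\cup S$ from outside, and hidden nodes have no parents, so $D$ is acyclic. Every node of $K$ has a child in the phylogeny DAG, since otherwise it would be simplicial in the core. Hence $\mathrm{An}_D(S)=K\cup S$. A node of $V\setminus K$ has the same descendants in $D$ as in $G$. It follows that the two graphs have the same arrowheads on common edges, and it remains to compare their skeletons.

The endpoints $a,b$ of an arrow or line of $G$ are adjacent in $D^m_{\{a,b\}}$. For an arc, the labels shared along a link give a walk from $a$ to $b$ in $D^m_{\{a,b\}}$ with hidden inner nodes. So every adjacency of $G$ occurs in $M(D)$.

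Conversely, take a path from $a$ to $b$ in $D^m_{\{a,b\}}$ with hidden inner nodes. If it is a single edge, then $a,b$ are joined by an arrow of $D$ or have a common child in $\mathrm{An}_D(S)$. Either way they are adjacent in $G$.

Otherwise the children of the hidden nodes provide a sequence $v_1,\dots,v_k$ in $X\cap\mathrm{An}_G(a,b)$ in which consecutive nodes share a label, $a\in\mathrm{fa}(v_1)$ and $b\in\mathrm{fa}(v_k)$. Take such a sequence with $k$ least. Its nodes are distinct, $a$ can occur only as $v_1$, and $b$ only as $v_k$. No $v_i$ is a parent of a node next to it, since (L1) would allow us to omit $v_i$, also when $i=1$ or $i=k$.

Thus the sequence is a path of arcs. After adding $a\to v_1$ and $v_k\leftarrow b$ where needed, it is a collider path from $a$ to $b$ in $\mathrm{An}_G(a,b)$. By maximality, $a$ and $b$ are adjacent in $G$. ∎

**Necessary conditions.** In the next two lemmas $D$ is an arbitrary DAG on $V\cup L\cup S$. We put $M=M(D)$ and $V_S=V\cap\mathrm{An}_D(S)$.

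**Lemma 8.** *We have $\kappa(M)\le|L|$.*

*Proof.* A node of $V\setminus V_S$ has the same observed descendants in $M$ as in $D$. Indeed, consecutive observed nodes on a direction-preserving path from it are joined by arrows in $M$, and the converse follows from the definition of $M(D)$.

Put $\Lambda(v)=\varnothing$ if $v\in V_S$ or $v$ has no hidden parent. Otherwise the hidden parents of $v$ are pairwise adjacent in $D^m_{\{v\}}$. Let $\Lambda(v)$ be the connected component containing them in the subgraph of $D^m_{\{v\}}$ induced by its hidden nodes.

*(L1).* If $u,v$ share a label, they are joined through hidden nodes in $D^m_{\{u,v\}}$, so they are adjacent in $M$. As both lie outside $V_S$, the edge is an arc or an arrow, say $u\to v$. In the latter case $D^m_{\{u\}}$ is a subgraph of $D^m_{\{v\}}$, so $\Lambda(u)\subseteq\Lambda(v)$.

Let $q\to u$ in $M$. Then $D^m_{\{q,u\}}=D^m_{\{u\}}$, and this graph has a path from $q$ to $u$ with hidden inner nodes. Since $u$ has no child in $\mathrm{An}_D(\{u\}\cup S)$, the node preceding $u$ on the path is a parent of $u$ in $D$. It is equal or adjacent to a hidden parent of $u$. The path can therefore be diverted through $\Lambda(v)$ to $v$. So $q$ and $v$ are adjacent in $M$, and $q\to u\to v$ forces $q\to v$.

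*(L2).* Let $u\leftrightarrow v$ in $M$. Neither node has a child in $\mathrm{An}_D(\{u,v\}\cup S)$. Hence $D^m_{\{u,v\}}$ has a path $u,h_1,\dots,h_k,v$ with hidden inner nodes, $h_1\in\Lambda(u)$ and $h_k\in\Lambda(v)$. Starting with $w_1=u$, we construct nodes $w_i\in\mathrm{An}_M(u,v)$ such that $h_i\in\Lambda(w_i)$ and consecutive $w_i$ share a label.

The nodes $h_i,h_{i+1}$ lie in the family of some $c\in\mathrm{An}_D(\{u,v\}\cup S)$. If $c\in\mathrm{An}_D(S)$, their edge is present in $D^m_{\{w_i\}}$, and we put $w_{i+1}=w_i$. Otherwise follow a direction-preserving path from $c$ to $u$ or $v$, and let $w_{i+1}$ be its first observed node, possibly $c$ itself. This node is outside $V_S$, and all earlier nodes on the path are hidden. So $h_i,h_{i+1}\in\Lambda(w_{i+1})$.

The sequence $w_1,\dots,w_k,v$ is a link. ∎

**Lemma 9.** *If $M[K]$ is the core of $M$, then $p(M[K])\le|S|$.*

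*Proof.* Let $D_0$ be the subgraph of $D$ induced by $\mathrm{An}_D(S)$, with moral graph $D_0^m$. The lines of $M$ are exactly its edges within $V_S$. They join the pairs connected through hidden nodes in $D_0^m$.

Let $R=\mathrm{An}_D(S)\setminus(K\cup S)$. If two nodes of $K$ are joined in $D_0^m$ by a path with inner nodes in $R$, they are joined by a path of lines with inner nodes outside $K$. Bypassing these inner nodes in the order of their simplicial deletion shows that the two nodes are adjacent in the core. The converse is clear. So it suffices to construct a DAG on $K\cup S$ whose moral graph joins exactly the pairs connected in $D_0^m$ by a path with inner nodes in $R$.

Fix a topological order of $D_0$. For a component $C$ of $D_0^m[R]$, let $\partial C\subseteq K\cup S$ be its set of outside neighbours, and let $t$ be the last node of $C\cup\partial C$. Every node of $C$ has a child, so $t\in\partial C$. Moreover $t$ has a parent in $C$, since otherwise it would have a child in $C\cup\partial C$. Therefore $\mathrm{fa}_{D_0}(t)\subseteq C\cup\partial C$, and different components give different nodes $t$.

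Delete $R$ and, for each $C$, draw arrows from $\partial C\setminus\{t\}$ to $t$. The result is acyclic. The family of $t$ becomes $\partial C$, and every other surviving family only loses its nodes in $R$. The surviving members of the family of a deleted node lie in a single $\partial C$. Hence the moral graph is as required. Finally delete all arrows out of $S$, which does not affect the moral graph on $K$. ∎

**Conditions for representational Markov equivalence.** The two lower bounds are attained together by Algorithm 1.

**Theorem 1.** *Let $H$ be a MAG with core $H[K]$, and let $H^*$ be any graph produced by steps 1 and 2 of Algorithm 1. Then $H$ has a generator with at most $\ell$ hidden and at most $s$ selection variables if and only if*
$$\ell\ge\kappa(H^*)\quad\text{and}\quad s\ge p(H[K]).$$
*In particular $\lambda(H)=\kappa(H^*)$ and $\sigma(H)=p(H[K])$, and one generator attains both minima.*

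*Proof.* ($\Rightarrow$) Let $D$ be such a generator, so that $M=M(D)$ is equivalent to $H$. By Lemma 6, $M$ has the same core as $H$, and $M^\circ$ is equivalent to $H^\circ$ and hence to $H^*$. Proposition 4 and Lemmas 6 and 8 give
$$\kappa(H^*)\le\kappa(M^\circ)=\kappa(M)\le\ell.$$
Lemma 9 gives $p(H[K])\le s$.

($\Leftarrow$) Make optimal choices in step 3 of Algorithm 1 and apply Lemma 7. ∎

### 5.2 Special cases and subclasses

A non-empty moral graph has a simplicial node. So $\sigma(H)=0$ exactly when the lines of $H$ form a chordal graph. Also $\lambda(H)=0$ exactly when $H^*$ has no arc. The next level of the hierarchy has an equally explicit description.

**Corollary 1.** *A MAG $H$ is generated by a DAG with at most one hidden variable and no selection if and only if its lines form a chordal graph, and any two distinct nodes $u,v$ that lie on arcs of $H^*$ satisfy one of the following in $H^*$:*
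$$u\leftrightarrow v,\qquad \mathrm{fa}(u)\subseteq\mathrm{pa}(v),\qquad \mathrm{fa}(v)\subseteq\mathrm{pa}(u).$$

*Proof.* A single label must be carried by all of $X$. Then (L2) holds, and (L1) is the stated condition. ∎

**Corollary 2.** *Suppose that the arcs of $H^*$ are pairwise disjoint. Let an arc $e$ precede an arc $f$ if $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$ for all endpoints $u$ of $e$ and $v$ of $f$. Then $\lambda(H)$ is the largest number of pairwise incomparable arcs.*

*Proof.* By Lemma 1, the endpoints of each arc share a label. If the four endpoints of two arcs have a common label, (L1) gives four arrows between the arcs. These all point from the same arc to the other, since the graph is ancestral, so the arcs are comparable. Conversely, a partition of the arcs into totally ordered sets gives a labelling with one label per set. Apply the theorem of Dilworth (1950). ∎

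The next result extends the criterion of Pearl and Wermuth (1994), which is the case $X=\varnothing$.

**Corollary 3.** *Let $H$ be a bidirected graph. Let $X$ consist of the nodes that are inner nodes of an induced $P_4$ or lie on an induced $C_4$. Then $\lambda(H)=\mathrm{ecc}(H[X])$.*

*Proof.* We use the orientation by neighbourhood inclusion of Drton and Richardson (2008). Order the nodes by non-decreasing degree. Replace $u\leftrightarrow v$ by $u\to v$ when $u$ comes first and its closed neighbourhood is contained in that of $v$.

The arrows are transitive, so the resulting graph $G$ is ancestral. A path between $a$ and $b$ within $\mathrm{An}(a,b)$ has an edge from $\mathrm{An}(a)$ to $\mathrm{An}(b)$, and neighbourhood inclusion then makes $a,b$ adjacent. So $G$ is maximal. It has no unshielded non-collider and no discriminating path, and is therefore equivalent to $H$. Each remaining arc has an unshielded collider at both ends, so $G$ is reduced. The endpoints of its arcs are exactly $X$.

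A cover of the edges of $H[X]$ by maximal cliques gives a labelling of $G$. Conversely, take a labelling and extend the set carrying each label to a maximal clique of $H[X]$. Each such clique contains all descendants in $X$ of its members. So these cliques cover the arrows within $X$. They also cover each arc $u\leftrightarrow v$, since a link has a step from $\mathrm{An}(u)$ to $\mathrm{An}(v)$. Apply Theorem 1 to $G$. ∎

## 6 Algorithms and complexity

### 6.1 A fixed number of hidden variables

**Outline of the method.** Fix $\ell\ge1$ and put $r=\ell\cdot\ell!$. Let $G$ be a directed MAG with $n$ nodes and at least one arc. By Lemma 2, it suffices to look for a maximal confounding graph with at most $r$ twin classes.

The difficulty is that we do not know which arrows are edges of this graph. Already in the setting of Corollary 2 there can be exponentially many choices. We show that guessing two nodes from each twin class cuts the classes into computable blocks, and that any consistent reassembly of these blocks gives a labelling.

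**An order on $X$.** Let $\sqsubset$ be the largest relation on $X$ such that $u\sqsubset v$ implies
$$\mathrm{fa}(u)\subseteq\mathrm{pa}(v),\quad\text{and every }w\in\mathrm{sp}(u)\text{ has }w\leftrightarrow v\text{ or }w\sqsubset v.\tag{2}$$
This is a recursive form of the invisible arrows of Zhang (2008). It is computed by repeatedly deleting pairs that violate (2).

The union of $\sqsubset$ with its square also satisfies (2), so $\sqsubset$ is transitive. The arrows that are edges of a confounding graph satisfy (2) as well, so they belong to $\sqsubset$. For sets, $B\sqsubset B'$ means that $u\sqsubset v$ for all $u\in B$ and $v\in B'$.

**Templates and blocks.** A *template* is an undirected graph $T$ with at most $r$ nodes, called *colours*, whose closed neighbourhoods are distinct. Write $c\sim d$ if $c$ and $d$ are equal or adjacent. Write $c\preceq d$ if $N_T[c]\subseteq N_T[d]$. This is a partial order, and $c\preceq d$ implies $c\sim d$.

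For $u\ne v$, the coloured nodes $(u,c)$ and $(v,d)$ *agree* if both of the following hold:

- if $u\leftrightarrow v$, then $c\sim d$;
- if $c\sim d$, then $u\leftrightarrow v$, or $u\sqsubset v$ and $c\preceq d$, or $v\sqsubset u$ and $d\preceq c$.

For $u=v$ they agree if $c=d$.

A *guess* consists of a template, maximal cliques $Q_1,\dots,Q_\ell$ of it, and two nodes $b_c,z_c\in X$ for each colour $c$. Repetitions are allowed.

Given a guess, a colour $c$ is *possible* for $v$ if $(v,c)$ agrees with $(z_d,d)$ for every $d$. Let $P_c$ be the set of nodes for which $c$ is $\preceq$-maximal among the possible colours. The *$c$-blocks* are the connected components of the graph of arcs on $P_c$.

The $c$-blocks containing $b_c$ and $z_c$ are the *first* and *last* $c$-blocks. Together they are the *end blocks* of colour $c$. A guess is discarded if one of them does not exist. A $c$-block $B$ is *admissible* if:

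- **(A1)** its nodes, coloured $c$, agree with one another and with all nodes of all end blocks, each taken with the colour of its end block;
- **(A2)** every node outside $B$ that has a spouse in $B$ has a spouse in an end block of colour $c$.

An *assembly* chooses, for every colour $c$, a sequence $B_1\sqsubset\dots\sqsubset B_k$ of admissible $c$-blocks from the first to the last, so that all chosen blocks together partition $X$. It thus gives a colouring $\varphi$ of $X$.

**Algorithm 2** (Finding a labelling of $G$ with at most $\ell$ labels). For each guess:

1. Compute the admissible blocks.
2. Find one assembly. If there is none, move to the next guess.
3. Put $\Lambda_\varphi(v)=\{i:\varphi(v)\in Q_i\}$ for $v\in X$. If this is a labelling, output it and stop.

Report failure if no guess succeeds.

**Correctness of the algorithm.** Suppose that $\kappa(G)\le\ell$, and fix a saturated labelling $\Lambda$ with $\ell$ labels, duplicating a label if necessary. Let $T$ be the graph of twin classes of $\Gamma=\Gamma(\Lambda)$, and call the class of a node its *true colour*. All nodes agree when given their true colours.

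The nodes carrying label $i$ form a union of twin classes, corresponding to a maximal clique $Q_i$ of $T$. Let $b_c$ be a minimal and $z_c$ a maximal node of class $c$ with respect to $<$. We call this the *correct guess*.

**Lemma 10.** *For the correct guess, the true colouring comes from an assembly.*

*Proof.* Let $v$ have true colour $e$. We first prove that
$$c\text{ is possible for }v\text{ and }c\sim e\quad\Longrightarrow\quad c\preceq e.\tag{3}$$

Let $F$ be the union of the classes $d$ with $d\sim c$ and $d\not\sim e$. For such a $d$, the node $z_d$ is neither $v$ nor a spouse of $v$. Also $c\not\preceq d$, since $c\sim e$. Agreement of $(v,c)$ with $(z_d,d)$ therefore gives $z_d\sqsubset v$ and $d\preceq c$.

Any other node $w$ of class $d$ is adjacent to $z_d$ in $\Gamma$. By the choice of $z_d$, either $w\sqsubset z_d$ or $w\leftrightarrow z_d$. Since $w$ is not a spouse of $v$, transitivity or (2) gives $w\sqsubset v$.

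So every $w\in F$ has $\mathrm{fa}(w)\subseteq\mathrm{pa}(v)$, and $d\preceq c$ gives $N[w]\subseteq F\cup N[v]$. By Lemma 3, $F\subseteq N[v]$. But $F$ is disjoint from $N[v]$ by definition. Hence $F=\varnothing$, which proves (3).

The true colour $e$ is possible for $v$. By (3), $v\in P_e$, and $v\notin P_c$ for every other $c\sim e$. Consequently class $c$ lies in $P_c$, and no arc joins it to the rest of $P_c$. So it is a union of $c$-blocks.

Any two nodes of a class are spouses or are comparable under $\sqsubset$. Its blocks are thus the components of the incomparability graph of a partial order. Such components are linearly ordered, say $B_1\sqsubset\dots\sqsubset B_k$. We have $b_c\in B_1$ and $z_c\in B_k$, and all these blocks satisfy (A1).

Condition (A2) is trivial for end blocks. Let $u\in B_j$ with $1<j<k$, so that $b_c\sqsubset u\sqsubset z_c$. Let $w\notin B_j$ be a spouse of $u$. Its true colour $d$ satisfies $d\sim c$ and $d\ne c$, so at least one of the following applies.

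- If $d\not\preceq c$, agreement excludes $w\sqsubset z_c$. Then (2) gives $w\leftrightarrow z_c$.
- If $c\not\preceq d$, agreement gives $w\leftrightarrow b_c$ or $w\sqsubset b_c$. The latter would imply $w\sqsubset u$, so $w\leftrightarrow b_c$.

This proves (A2). ∎

**Lemma 11.** *For the correct guess, every assembly $\varphi$ gives a labelling $\Lambda_\varphi$.*

*Proof.* We first show that any distinct $u,v$ agree under their colours $c=\varphi(u)$ and $d=\varphi(v)$. This follows from (A1) if either lies in an end block. If $c=d$, it follows from (A1) and the order of the blocks. So assume that
$$c\ne d,\qquad b_c\sqsubset u\sqsubset z_c,\qquad b_d\sqsubset v\sqsubset z_d.$$

If $u\leftrightarrow v$, then by (A2) the node $v$ has a spouse in an end block of colour $c$. So (A1) gives $c\sim d$.

Suppose that $c\sim d$. By symmetry assume $d\not\preceq c$. Agreement of $(u,c)$ with $(b_d,d)$ gives $u\leftrightarrow b_d$ or $u\sqsubset b_d$. By (2) or transitivity, $u\leftrightarrow v$ or $u\sqsubset v$. In the latter case $u\sqsubset z_d$, and agreement with $(z_d,d)$ gives $c\preceq d$. Thus all pairs agree.

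Nodes sharing a label have colours with $c\sim d$. If $c\preceq d$, every $Q_i$ containing $c$ contains $d$. Agreement therefore implies (L1).

We prove (L2) for an arc $u\leftrightarrow v$ by induction on $|\mathrm{An}(u,v)|$. Every colour belongs to some $Q_i$, and $\Lambda_\varphi=\Lambda$ on the first blocks.

Suppose that $u$, of colour $c=\varphi(u)$, is not in the first $c$-block. Then $b_c\sqsubset u$, and $b_c$ has the same labels as $u$. Since $c\sim\varphi(v)$ and $v\sqsubset b_c$ is impossible, agreement leaves two cases. Either $b_c\sqsubset v$ and these two nodes share a label, or $b_c\leftrightarrow v$ and they are linked by induction. In both cases $u$ and $v$ are linked. The same argument applies with $u$ and $v$ exchanged.

Now let both nodes lie in first blocks, and take a shortest link for $\Lambda$. If it has one step, it is also a link for $\Lambda_\varphi$. Otherwise, by Lemma 1, it is a path of at least two arcs. The ancestor set of each of these arcs lies in $\mathrm{An}(u,v)$ and omits $u$ or $v$. By induction each is linked for $\Lambda_\varphi$, and concatenating these links completes the proof. ∎

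**Theorem 2.** *For every fixed $\ell$, one can decide in polynomial time whether a MAG $H$ has a generator with at most $\ell$ hidden variables, and construct one if it does. The generator has no selection variables whenever $\sigma(H)=0$. The running time is $f(\ell)\,n^{4\ell\cdot\ell!+O(1)}$ for some function $f$.*

*Proof.* Compute $H^*$. The cases where $\ell=0$ or $H^*$ has no arc are immediate. Otherwise run Algorithm 2 on $H^*$. It outputs only labellings, and by Lemmas 10 and 11 it succeeds whenever $\kappa(H^*)\le\ell$. Theorem 1 gives the decision. Algorithm 1, with one selection node for each core line, gives the generator.

There are at most $f(\ell)n^{2r}$ guesses, so it remains to implement step 2. List $X$ as $v_1,\dots,v_m$ in an order extending $<$. A *state at time $t$* is a tuple $(B_c)$, with one admissible block for each colour, such that exactly one of its blocks contains $v_t$. Allow a move to a state $(B'_c)$ at time $t+1$ if, for each $c$, either $B'_c=B_c$ or
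$$B_c\sqsubset B'_c,\qquad B_c\subseteq\{v_1,\dots,v_t\},\qquad B'_c\subseteq\{v_{t+1},\dots,v_m\}.$$

Search for a sequence of moves from the first blocks at time $1$ to the last blocks at time $m$. In such a sequence, each block used is present at all times $t$ for which it contains $v_t$. Hence the blocks used partition $X$ and form an assembly. Conversely, an assembly gives such a sequence if we replace each block other than a last block immediately after its final node.

There are at most $n^r$ states at each time, so the search takes $n^{2r+O(1)}$ steps. ∎

### 6.2 Selection variables and unbounded numbers of hidden variables

Part (b) of the next theorem adapts the connection with edge clique covers found by Markham and Grosse-Wentrup (2020). Theorem 1 shows that it survives when arbitrary generators are allowed.

**Theorem 3.**

(a) *For each fixed $s\ge1$, deciding whether $\sigma(H)\le s$ is NP-complete, even for undirected graphs.*

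(b) *When $\ell$ is part of the input, deciding whether $\lambda(H)\le\ell$ is NP-complete, even for regression chain graphs. Under the exponential time hypothesis it cannot be done in time $2^{2^{o(\ell)}}n^{O(1)}$.*

*Proof.* By Theorem 1, a phylogeny DAG and a labelling are certificates of polynomial size. So both problems are in NP.

(a) It is NP-complete to decide whether a graph $U$ is the moral graph of a DAG (Verma and Pearl, 1993). We may assume that $U$ is non-empty and has no isolated node. Take $s+1$ disjoint copies of $U$. Give each of their nodes $v$ a new neighbour $v'$, and make all new nodes pairwise adjacent. The resulting undirected graph $H$ has no simplicial node, so $\sigma(H)=p(H)$.

If $U$ is moral, put a DAG with moral graph $U$ on each copy. Add the arrows $v\to v'$ and one common child of all the $v'$. This shows that $p(H)\le1$.

Conversely, take a phylogeny DAG for $H$ with at most $s$ additional nodes. The parents of an additional node form a clique, and so contain an edge of at most one copy. Choose a copy none of whose edges is covered in this way. Each of its edges lies in the family of a node of $H$. That family is a clique containing two nodes of the copy, so it lies within the copy. The DAG induced on the copy therefore has moral graph $U$.

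(b) Given an undirected graph $U$, replace its edges by arcs and give each node a new private parent. The result $H$ is a regression chain graph without lines. Each arc has an unshielded collider at both ends, so $H$ is reduced.

There is no ancestor relation between nodes of $U$. Hence labellings of $H$ are exactly covers of the edges of $U$ by cliques, and $\lambda(H)=\mathrm{ecc}(U)$. Deciding $\mathrm{ecc}(U)\le\ell$ is NP-complete (Orlin, 1977), and is subject to the stated lower bound (Cygan, Pilipczuk and Pilipczuk, 2016). ∎

## 7 Summary

**Summary of the characterisation.** The smallest explanation of a MAG splits into two independent problems. Hidden variables correspond to labels on any reduced graph of its directed part. Selection variables correspond to the additional nodes of a phylogeny DAG for its core. The results concern conditional independence only. Generators of the same MAG may impose different further equality or inequality constraints.

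**Summary of the complexity.** Table 1 follows from Theorems 1, 2 and 3.

*Table 1: Deciding whether a MAG has a generator with at most $\ell$ hidden and at most $s$ selection variables.*

| | $s=0$ | $s\ge1$ fixed, or $s$ in the input | no bound on $s$ |
|---|---|---|---|
| $\ell$ fixed | polynomial | NP-complete | polynomial |
| $\ell$ in the input | NP-complete | NP-complete | NP-complete |
| no bound on $\ell$ | polynomial (lines chordal) | NP-complete | always possible |

The exponent in Theorem 2 grows rapidly with $\ell$. We do not know whether it can be made independent of $\ell$. By Theorem 3(b), the remaining factor would then have to be doubly exponential in $\ell$, unless the exponential time hypothesis fails.
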